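# How Much Redundancy Does Machine-Learning Aided Peer Prediction Need?

Claude

*Autonomous unpublished manuscript*

Peer prediction usually rewards a worker by comparing his label with a second label for the same task. Liu and Chen proposed replacing the second label with the prediction of a classifier trained on the other workers' reports, so that almost no task is assigned twice. Their analysis covers reporting rules that ignore the features of the task. We ask how many redundant labels are needed when workers see the features, may hold any beliefs about the target concept, and receive bounded payments.

For $N$ tasks and workers with error rate $p\le 1/4$, the worst-case answer is $d+ps$, up to a factor polylogarithmic in $s$. Here $d$ and $s$ are the VC dimension and the star number of the concept class, both capped at $N$. In particular: (1) with perfect workers the answer is $\Theta(d)$. (2) With noisy workers it stays bounded as $N$ grows if the star number is finite, and is linear in $N$ otherwise. (3) If the best concept may be wrong on $t\ge1$ tasks, it is $\Theta(d+t+pN)$. (4) Re-assigning tasks at random needs $\Omega(N)$ labels even for thresholds. Our mechanisms use no ground truth, yet they give each worker exactly the incentives of direct verification.

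CCS Concepts: • **Theory of computation** → **Algorithmic mechanism design**; *Active learning*; • **Information systems** → **Incentive schemes**

## 1 INTRODUCTION

A principal who buys labels from a crowd often cannot tell whether they are right. Suppose she wants to know which of a million product listings are counterfeit. Peer prediction [5, 18, 22] lets her reward careful work without knowing any of the answers, by giving each listing to several workers and comparing their reports. Much of her budget then goes to tasks that already have a label.

Liu and Chen [2017] observed that the features of the tasks offer a substitute. A classifier trained on the other reports predicts the label of a worker's task, and this prediction can play the part of the peer. Their mechanism re-assigns a random set of tasks, often only $O(\log N)$ of them, and does so only to estimate the workers' error rates. They remark that no re-assignment is needed when the rates are known.

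Their proof compares the four maps from an observed label to a reported label, averaging over the features. A worker who sees his task has more options. If he thinks that his listing is a counterfeit of a kind the classifier will miss, he earns more by calling it genuine. These are the labels the principal most needs. She can protect them by sometimes asking for a second opinion, which leads to our question: *how much redundancy can a concept class save, if every worker must have a reason to be truthful on the task in front of him?*

More specifically, we bound payments by 1 and require that each worker gain as much from an honest report as he would if the principal knew the truth and paid $\gamma$ for a correct answer. For $\gamma\le1/4$ and error rate $p\le1/4$, we show that the least expected number $K$ of redundant labels satisfies

$$\tfrac{\gamma}{2}\,(d+ps)\;\le\;K\;\le\;O\!\left(\gamma\,\big(d\log^2(2s)+ps\log^5(2s)\big)\right).$$

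The star number $s$ is a parameter from active learning [10]. It is 2 for thresholds on a line and $N$ for halfplanes.

Our results have the following consequences. (1) Learnability does not remove the need for redundancy. Halfplanes need $\Theta(\gamma(1+pN))$ redundant labels, while thresholds need $\Theta(\gamma)$. (2) The star number matters only through the noise, and perfect workers need $\Theta(\gamma d)$ labels. (3) The choice of tasks to re-assign must depend on the reports. (4) In the agnostic setting of Liu and Chen, where the best classifier has risk $R^*$, a two-round mechanism uses $O(\gamma(d+(R^*+p)N))$ labels. Machine learning therefore saves a great deal when both the model and the workers are accurate.

At the technical level, we use the machine prediction as a *default* that a worker may challenge. Checking every challenge costs about $pN$. To reach $ps$, the principal must ignore most challenges while making sure that every correct one is heard. Our main technical step is a search procedure that finds all the mistakes of the default after examining about $s$ reports, although some of those reports repeat the mistake.

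Section 2 formulates the problem and Section 3 describes our approach. Section 4 gives the lower bound and the main mechanism, whose analysis is completed in Sections 5 and 6. Section 7 presents the two-round mechanism, Section 8 treats costly effort, and Section 9 concludes.

### 1.1 Related work

The mechanism of Miller et al. [2005] and its multi-task successors [5, 12, 22] need workers to share tasks. Liu and Chen [2017], the closest work to ours, introduced the learned reference answer. It reappears in surrogate scoring rules [15], and Kong and Schoenebeck [2018] relate peer prediction to co-training. Gao et al. [2019] showed that workers can exploit cheaply observed features of a task. Yu and Zhang [2026] counter this when the principal can sample the cheap signals herself. We know of no earlier characterization of the necessary redundancy in terms of the concept class.

Auditing only certain reports is an old idea in costly verification [23], and recent work minimizes the number of audits in other settings [7, 17]. For peer grading, Zarkoob et al. [2019] optimize report-dependent spot checks of one assignment with a known prior. De Alfaro et al. [2016] need linearly many spot checks in their one-level schemes, and reduce this number through a hierarchy of workers with shared tasks. These works rely on a trusted verifier. We have none, and we count every repeated label. Awasthi et al. [2017] reduce redundancy in learning from a crowd whose workers are not strategic.

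We borrow several tools. The star number is due to Hanneke and Yang [2015], and Lemma 3.3 restates facts from [9, 10]. One-inclusion graphs are due to Haussler et al. [1994], with agnostic versions in [1, 16]. Our search combines Occam's razor [4] with the idea of containers indexed by small fingerprints [3, 21]. We remove bias by inverting a noise matrix, as in [19, 25].

## 2 PROBLEM FORMULATION

The principal has tasks $\mathbf x_1,\dots,\mathbf x_N$ with an unknown label vector $y\in\{-1,+1\}^N$. She knows a set $H$ that contains $y$. Until Section 7, $H$ is the set of labelings of the tasks by a concept class $\mathcal F$ with at least two members. For label vectors $g,h$, we write $g\triangle h$ for the set of tasks on which they differ.

### 2.1 Agent model

Each worker receives one task, observes a label, and reports a label. Given $y$, the observations are independent. A true $+1$ is flipped with probability $p_+$ and a true $-1$ with probability $p_-$. Put

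$$p=\max\{p_+,p_-\},\qquad \kappa=\min\{p_+,p_-\}.$$

We assume that $p\le 1/4$ and that the principal knows the rates. Section 9 comments on unknown rates.

Task $i$ first goes to *primary worker* $i$, who reports $\hat y_i$. The principal may then adaptively re-assign tasks to batches of fresh workers, called *checkers*. Finally she pays every worker an amount in $[0,1]$. All workers are strategic and maximize their expected payment. They may know the features and may hold any beliefs about $y\in H$. The principal does not know these beliefs.

### 2.2 The principal's design objective

Consider a worker $w$ on task $i$. Let $u_w(z;y)$ be his expected payment for reporting $z$ when the truth is $y$ and all other workers report their observations. His *premium* for being right is

$$D_w(y)=u_w(y_i;y)-u_w(-y_i;y).$$

For a checker we also condition on the history before his batch was hired, and his beliefs extend to that history.

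*Definition 2.1.* A mechanism is *$\gamma$-truthful* if, for every worker $w$ with task $i$, every belief $\nu$, and every label $z$ with $\nu(y_i=z)\ge1/2$,

$$\mathbb E_\nu\,[u_w(z;y)-u_w(-z;y)]\;\ge\;\gamma\,\big(2\nu(y_i=z)-1\big).\tag{1}$$

The right side is the gain from reporting $z$ to a principal who knows $y_i$ and pays $\gamma$ for a correct answer. Truth-telling is thus a strict Bayesian Nash equilibrium whenever each worker, given all that he knows, considers his observation more likely right than wrong. Paying for correct answers needs the same condition.

**Lemma 2.2.** *(a) If every worker's premium is a constant that is at least $\gamma$, the mechanism is $\gamma$-truthful.*

*(b) Let $y,y'\in H$ with $y_i\ne y'_i$. Suppose (1) holds for primary worker $i$ at the two posteriors that arise from the uniform prior on $\{y,y'\}$. Then $D_i(y)\ge\gamma$ and $D_i(y')\ge\gamma$.*

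*Proof.* For a constant premium $D$, the left side of (1) equals $D(2\nu(y_i=z)-1)$, which gives (a). For (b), say $y_i=+1$, and put $e=D_i(y)-\gamma$ and $e'=D_i(y')-\gamma$. After observations $+1$ and $-1$, condition (1) reads

$$(1-p_+)\,e\ge p_-\,e',\qquad (1-p_-)\,e'\ge p_+\,e.\tag{2}$$

Hence $(1-p_+)(1-p_-)e\ge p_+p_-e$, which is $(1-p_+-p_-)e\ge0$. The argument for $e'$ is symmetric. □

Our lower bounds use only part (b). They therefore hold even if we care only about workers who initially regard their label as a fair coin.

The *redundancy* of a mechanism is the maximum over $y\in H$ of the expected number of checkers under truthful reporting. Let $K_\gamma(H)$ be its infimum over $\gamma$-truthful mechanisms. Let $K_\gamma(\mathcal F,N)$ be the supremum of $K_\gamma(H)$ over all lists of at most $N$ tasks. Throughout, $0<\gamma\le1/4$, and the constants in $O(\cdot)$ are absolute.

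## 3 OUR APPROACH

### 3.1 Defaults and challenges

The principal computes a default label for each primary worker from the reports of others. A report equal to the default earns $1/2$ and needs no check. Any other report is a *challenge*, which earns more than $1/2$ if confirmed and less otherwise. With the two differences equal, the premium is the same whether the default is right or wrong. A worker then gains nothing by anticipating the classifier.

Checkers need incentives as well. Following [19], define

$$\sigma(z,z')=\frac12+\frac z4\cdot\frac{z'+p_+-p_-}{1-p_+-p_-}.\tag{3}$$

The last fraction has absolute value at most 2 because $p\le1/4$, so $\sigma\in[0,1]$. If $z'$ is a fresh observation of task $i$, that fraction has mean $y_i$. So $\sigma(z,z')$ has mean $3/4$ when $z=y_i$ and $1/4$ otherwise. We always hire checkers in pairs and pay each by $\sigma$ against his partner's report. Every checker then has premium exactly $1/2$, whatever the history.

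It suffices to give the primary workers premium exactly $1/4$. For smaller $\gamma$, the principal runs the mechanism with probability $4\gamma$, and otherwise hires no checkers and pays a constant. This makes their premium $\gamma$ and multiplies the redundancy by $4\gamma$.

### 3.2 VC dimension and star number

*Preliminaries:* A class of VC dimension $d$ has at most $\sum_{j\le d}\binom kj\le(k+1)^d$ labelings on $k$ points [20]. The *one-inclusion graph* of $H$ joins two members of $H$ when they differ on exactly one task.

**Lemma 3.1 ([11]).** *The one-inclusion graph of $H$ has an orientation in which every out-degree is at most the VC dimension of $H$.*

*Definition 3.2 (Star number [10]).* A set $I$ of points is a *star* with center $h$ in the class if, for each $j\in I$, some member of the class differs from $h$ at $j$ and at no other point of $I$. The *star number* is the supremum of the sizes of stars.

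A shattered set is a star, so the star number is at least the VC dimension.

**Lemma 3.3.** *Let $H$ have star number $s$, and let $h\in H$.*

*(a) The set $Z(h,k)=\bigcup\{g\triangle h: g\in H,\ |g\triangle h|\le k\}$ has at most $sk$ elements.*

*(b) Let $S$ contain each task of a set $P$ independently with probability $q>0$. The expected number of $j\in P$ such that some $g\in H$ agrees with $h$ on $S$ but not at $j$ is at most $s/q$.*

*Proof.* (a) Take a minimal subfamily of these sets $g\triangle h$ that covers $Z(h,k)$. Each member has an element that lies in no other member. One such element from each member gives a star, so there are at most $s$ members.

(b) Let $E_j$ be the event that some $g\in H$ agrees with $h$ on $S\setminus\{j\}$ but not at $j$. It is independent of whether $j\in S$. The tasks $j\in S$ for which $E_j$ holds form a star, so $q\sum_{j\in P}\Pr(E_j)\le s$. The expectation in question is $(1-q)\sum_{j\in P}\Pr(E_j)$. □

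## 4 MECHANISM AND RESULTS FOR MINIMUM REDUNDANCY

### 4.1 When is re-assignment unavoidable?

**Lemma 4.1.** *Let $y,y'\in H$ differ only on task $i$. In a $\gamma$-truthful mechanism, let $a(z)$ be the probability that task $i$ is re-assigned when worker $i$ reports $z$ and everyone else is truthful. Then $a(z)$ is the same under $y$ and $y'$, and $a(+1)+a(-1)\ge2\gamma$.*

*Proof.* Fix $z$. Run the mechanism under $y$ and $y'$ with the same coins and the same observations on all tasks other than $i$. The two runs coincide until task $i$ is first re-assigned. So $a(z)$ is the same in both, and $|u_i(z;y)-u_i(z;y')|\le a(z)$. Say $y_i=+1$. By Lemma 2.2(b),

$$\begin{aligned}2\gamma&\le D_i(y)+D_i(y')\\&=[u_i(+1;y)-u_i(+1;y')]+[u_i(-1;y')-u_i(-1;y)]\le a(+1)+a(-1).\qquad\square\end{aligned}$$

**Theorem 4.2.** *Let $d$ and $s$ be the VC dimension and star number of $\mathcal F$, each capped at $N$. Then*

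$$K_\gamma(\mathcal F,N)\;\ge\;\max\{\tfrac34\gamma d,\ 2\gamma\kappa s\}\;\ge\;\tfrac\gamma2(d+\kappa s).$$

*Moreover, for thresholds on $N$ distinct points, a $\gamma$-truthful mechanism that chooses the re-assigned tasks independently of the reports has redundancy at least $\gamma N$.*

*Proof.* Let the tasks be a star of size $s$, and let $y$ be its center. Lemma 4.1 applies to every task. A truthful worker makes each report with probability at least $\kappa$, so each task is re-assigned with probability at least $2\gamma\kappa$.

Next let the tasks be a shattered set of size $d$, and draw $y$ uniformly. Given the labels of the other tasks, worker $i$ makes each report with probability at least $(1-p)/2\ge3/8$. His task is therefore re-assigned with probability at least $3\gamma/4$. Some $y$ attains the average.

For thresholds, every task $i$ has a pair $y,y'$ as in Lemma 4.1. If the re-assignments ignore the reports, task $i$ is re-assigned with a fixed probability, which must be at least $\gamma$. □

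The lower bound does not depend on workers knowing the whole task list. Suppose, as in [14], that the tasks are i.i.d. and that premiums are averaged over the other workers' features. Take a star or shattered set of size $k\le N$. Give $k-1$ of its points mass $\gamma/(2N)$ each, and give the last point the rest.

A task at a light point shares that point with another task with probability at most $\gamma/2$. The coupling then gives $a(+1)+a(-1)\ge\gamma$, where $a(z)$ is now the probability that the task is alone at its point and is re-assigned. The expected number of tasks at light points is $\gamma(k-1)/2$. The worst-case redundancy is thus still $\Omega(\gamma^2(d-1+\kappa(s-1)))$.

### 4.2 Main mechanism

**Theorem 4.3.** *If $H$ has VC dimension $d\ge1$ and star number $s$, then*

$$K_\gamma(H)=O\!\left(\gamma\,\big(d\log^2(2s)+ps\log^5(2s)\big)\right).$$

When $p_+$ and $p_-$ are within a constant factor of each other, this matches Theorem 4.2 up to the logarithms.

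We first fix parameters. Let $r$ be the least positive integer such that $k\ge75\,d\ln(sk+1)$ for all integers $k\ge r$. Put

$$n=sr,\qquad\lambda=\ln(n+1),\qquad\delta=4(n+1)^{-2}.$$

Since $d\le s$, we have $sk+1\le2s^2(k/d)$. Hence $r=O(d\log(2s))$ and $\lambda=\Theta(\log(2s))$. Also $n\ge r>50$.

To *check* a task is to give it to $2\lceil12\lambda\rceil$ checkers and take their majority label as the *verdict*, breaking ties toward $+1$. By Hoeffding's inequality, a verdict is wrong with probability at most $e^{-3\lambda}=(n+1)^{-3}$.

> **MECHANISM 1: Default and Challenge (DAC)**
>
> Split the tasks into two groups by independent fair coins. For each group $G$ separately:
>
> 1. Let $m\in H$ have the fewest disagreements with the reports outside $G$. Put $U=G\cap Z(m,r)$.
> 2. Run the search (Mechanism 2), which *opens* some tasks of $U$. To open $j$, read $\hat y_j$, and check task $j$ if $\hat y_j\ne m_j$. Call $j$ *upheld* if it is checked and the verdict is $\hat y_j$. The search learns only which opened tasks are upheld.
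> 3. Set the base score of $i\in G$ to $1/2$ if $\hat y_i=m_i$, to $1$ if $i$ is upheld, and to $0$ otherwise.
> 4. Obtain a bonus in $[-1/2,1/2]$ from Mechanism 3. Pay $(\text{base}+\text{bonus}+1/2)/2$.

By Lemma 3.3(a), $|U|\le n$. We analyze the base scores using two lemmas that are proved in Section 5.

**Lemma 4.4.** *Under truthful reporting, the default of each group satisfies $\Pr(|m\triangle y|>r)\le(n+1)^{-3}$.*

**Lemma 4.5 (Search).** *Fix $m\in H$ and a set $U$ of at most $n$ tasks.*

*(a) Whatever responses it receives, the search opens $O(s\lambda^4)$ tasks in expectation, and none twice.*

*(b) Let $y\in H$ with $|m\triangle y|\le r$, and put $A=U\cap(m\triangle y)$. Suppose each task of $A$ is "visible" independently with probability at least $1/2$, and an opened task is upheld exactly when it is a visible task of $A$. Then all of $A$ is opened with probability at least $1-n(n+1)^{-3}$.*

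**Proposition 4.6.** *The premium $D_i^0$ of the base score satisfies $1/2-\delta\le D^0_i(y)\le1/2$ for all $i$ and all $y\in H$. Steps 1–3 have redundancy $O(d\lambda^2+ps\lambda^5)$.*

*Intuition:* Ignoring a challenge has the same effect as rejecting it, so no harm is done as long as the mistakes of the default are opened. Opening any other task leads to a check only when its worker has erred. This is why $s$ is multiplied by $p$.

*Proof.* Fix $y$. Draw in advance the split, the primary observations, a verdict for each task, and the coins of the search. Call the outcome *good* if, in the truthful run, the following hold for both groups:

- $|m\triangle y|\le r$;
- all verdicts drawn for $U$ are correct;
- all of $A=U\cap(m\triangle y)$ is opened.

Condition on the split and the reports outside $G$. This fixes $m$ and $U$ and leaves the observations in $G$ independent. When the verdicts on $U$ are correct, the run coincides with the one in Lemma 4.5(b), where a task is visible if its primary observation is correct. So the outcome fails to be good with probability at most $2(1+n+n)(n+1)^{-3}\le\delta$.

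Now vary the report of worker $i$. This changes neither his group's default nor whether $i$ is opened, because that group's search does not read $\hat y_i$ before opening $i$. One of his two reports scores $1/2$ and the other scores $0$ or $1$. So the score of the right report minus that of the wrong one is $\pm1/2$.

On a good outcome the difference is $+1/2$. If $m_i=y_i$, the wrong report is a challenge that is ignored or rejected. If $m_i\ne y_i$, then $i\in A$, because $m\triangle y\subseteq Z(m,r)$. The right report is then opened and upheld. This proves the bounds on $D_i^0$.

For the redundancy, the expected number of checks in $A$ is at most $\mathbb E|A|\le r+n(n+1)^{-3}\le r+1$. A task $j\in U\setminus A$ is checked only if it is opened and $\hat y_j\neq y_j$. Under the conditioning above, these two events are independent. By Lemma 4.5(a), such tasks contribute $O(ps\lambda^4)$ checks. Each check uses $O(\lambda)$ checkers, and $r=O(d\lambda)$. □

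## 5 LOCATING THE MISTAKES OF THE DEFAULT

We first show that the default makes few mistakes.

*Proof of Lemma 4.4.* Let $h\in H$ with $|h\triangle y|=k$. For $j\in h\triangle y$, put $\xi_j=0$ if $j\in G$. Otherwise put $\xi_j=1$ if $\hat y_j\ne y_j$ and $\xi_j=-1$ if $\hat y_j=y_j$. These variables are independent, and $m=h$ requires $\sum_j\xi_j\ge0$. Since $p\le1/4$,

$$\mathbb E\,3^{\xi_j/2}\le\frac12+\frac12\Big(\frac{\sqrt3}{4}+\frac{3}{4\sqrt3}\Big)=\frac12+\frac{\sqrt3}4<e^{-1/15}.$$

Markov's inequality gives $\Pr(m=h)\le e^{-k/15}$, which is at most $(sk+1)^{-5d}$ for $k>r$. Every such $h$ agrees with $y$ outside $Z(y,k)$, so there are at most $(sk+1)^d$ of them. Therefore

$$\Pr(|m\triangle y|>r)\le\sum_{k>r}(sk+1)^{-4}\le\sum_{j\ge n+2}j^{-4}\le(n+1)^{-3}.\qquad\square$$

Opening all of $U$ could take about $psr$ checks, which is too many by a factor of about $d$. The usual active learning remedy is to discard the concepts that contradict the labels seen so far. That is unsafe here. An unchallenged default may be wrong, and verifying the unchallenged defaults would forfeit the factor $p$.

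Our search therefore relies only on upheld challenges. It maintains a pool of unopened tasks and repeatedly selects a small subset, a *container*, that is likely to hold half of the mistakes left in the pool. The containers together form the next pool. Put

$$L=\lceil14\lambda\rceil,\qquad n_0=\max\{4Lr,\ 4096\,sL\lambda\}=O(s\lambda^2).$$

> **MECHANISM 2: Search**
>
> Set $P=U$. While $|P|>n_0$, run the following *phase*.
>
> 1. Set $\ell=|P|$, $Q=\emptyset$, $q=32sL/\ell$ and $q'=128\lambda q$.
> 2. Repeat for $L$ rounds:
>    - Draw independent subsets $S,T\subseteq P$, including each task independently with probability $q$ and $q'$ respectively. Open the tasks of $T$, and let $W$ be the set of those upheld.
>    - For each $J\subseteq S$, define the container
>      $$C_J=P\cap\bigcup\{m\triangle h:\ h\in H,\ S\cap(m\triangle h)=J\}.$$
>    - Call $J$ *feasible* if $W\subseteq C_J$ and $|C_J|\le\ell/(2L)$. Let $C=C_J$ for a feasible $J$ with the fewest elements, or $C=\emptyset$ if no $J$ is feasible.
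>    - Add $C\setminus T$ to $Q$, and remove $C\cup T$ from $P$.
> 3. Discard what remains of $P$, and set $P=Q$.
>
> Finally, open every task in $P$.

The choice of $n_0$ ensures that $q\le q'\le1$. The sample $S$ serves only to index the containers.

**Lemma 5.1.** *In the setting of Lemma 4.5(b), condition on the history before a round, and suppose $a=|A\cap P|\ge1$. With probability at least $1/2$, the chosen container misses at most $a/2$ tasks of $A\cap P$.*

*Proof.* No task of $P$ has been opened. So the visibilities of the tasks in $A\cap P$ are still independent, each with probability at least $1/2$.

Let $J^*=A\cap S$. The vectors $h$ that define $C_{J^*}$ are exactly those that agree with $y$ on $S$. Hence $C_{J^*}\supseteq A\cap P\supseteq W$. At every task of $C_{J^*}\setminus A$, one of these vectors differs from $y$. Lemma 3.3(b) gives

$$\mathbb E\,|C_{J^*}\setminus A|\le s/q=\ell/(32L).$$

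Also $\mathbb E|J^*|=qa$. By Markov's inequality, with probability at least $3/4$ we have both

$$|C_{J^*}\setminus A|\le\ell/(4L)\qquad\text{and}\qquad|J^*|\le8qa.\tag{4}$$

Since $a\le r\le\ell/(4L)$, event (4) makes $J^*$ feasible. The chosen $J$ then has at most $8qa$ elements.

If $8qa<1$, event (4) forces $J=J^*=\emptyset$, and the container misses nothing.

Suppose $8qa\ge1$, and condition on $S$. Call $J$ *bad* if $|J|\le8qa$ and $C_J$ misses more than $a/2$ tasks of $A\cap P$. There are at most $(n+1)^{8qa}=e^{8qa\lambda}$ bad sets. Each task of $A\cap P$ enters $W$ independently with probability at least $q'/2$. So a given bad set is feasible with probability at most

$$(1-q'/2)^{a/2}\le e^{-q'a/4}=e^{-32qa\lambda}.$$

Some bad set is feasible with probability at most $e^{-24qa\lambda}\le e^{-3\lambda}\le1/8$. With probability at least $5/8$, therefore, (4) holds and no bad set is feasible. In that case the conclusion holds. □

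*Proof of Lemma 4.5.* (a) Opened tasks leave $P$ and never enter $Q$, so none is opened twice. A phase ends with $|Q|\le L\cdot\ell/(2L)=\ell/2$, so there are at most $\log_2n$ phases. Each round opens at most $q'\ell=4096\,sL\lambda$ tasks in expectation. The expected total is at most $4096\,sL^2\lambda\log_2n+n_0=O(s\lambda^4)$.

(b) By Lemma 5.1, each round multiplies $\mathbb E|A\cap P|$ by at most $3/4$. A given phase therefore discards a task of $A$ with probability at most $r(3/4)^L\le ne^{-4\lambda}\le(n+1)^{-3}$. There are at most $n$ phases, and every task that is never discarded is opened. □

## 6 REMOVING THE REMAINING BIAS

The base premium is within $\delta$ of $1/2$, but it varies with $y$. A nearly undecided worker could still prefer to misreport. We cancel this variation exactly with a rare additional round.

> **MECHANISM 3: Bias correction**
>
> With probability $1-2\delta$, set all bonuses to 0. Otherwise, for each group $G$ with default $m$:
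>
> 1. Check every task of $Z(m,r)$ afresh, and overwrite these coordinates of $m$ with the verdicts. Let $h$ be the resulting vector if it lies in $H$, and let $h=m$ otherwise.
> 2. Give worker $i\in G$ the bonus $\hat y_i\,c_i(h)/(4\delta)$, where $c_i$ is the function of Lemma 6.1.

Let $M_i(y,h)$ be the probability that step 1, when run, returns $h$ for the group of worker $i$, given truth $y$ and truthful reports by the others. It does not depend on his report, since $m$ is computed from the other group. The principal can compute $M_i$ and $D_i^0$ from $H$, $p_+$ and $p_-$.

**Lemma 6.1.** *There is a function $c_i:H\to[-2\delta,2\delta]$ such that, for all $y\in H$,*

$$\sum_{h\in H}M_i(y,h)\,c_i(h)=y_i\big(\tfrac12-D_i^0(y)\big).$$

*Proof.* Step 1 returns $y$ whenever $|m\triangle y|\le r$ and all its verdicts are correct. A union bound over both groups gives $M_i(y,y)\ge1-2(n+1)^{-2}\ge3/4$. Since $M_i$ is a stochastic matrix, $\|I-M_i\|\le1/2$ in the maximum absolute row sum norm. Thus $M_i^{-1}=\sum_{k\ge0}(I-M_i)^k$ exists and has norm at most 2. Apply it to the right side, whose entries have absolute value at most $\delta$ by Proposition 4.6. □

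*Proof of Theorem 4.3.* By Lemma 6.1 the bonuses lie in $[-1/2,1/2]$, so the payments of (DAC) lie in $[0,1]$. The expected bonus for reporting $z$ is $\frac12zy_i(\frac12-D_i^0(y))$. The bonus therefore adds exactly $\frac12-D_i^0(y)$ to the base premium. After the halving in step 4, every primary worker has premium exactly $1/4$ for every $y\in H$.

Checkers have premium $1/2$, so (DAC) is $1/4$-truthful by Lemma 2.2(a). Mechanism 3 hires $O(\delta n\lambda)=O(1)$ checkers in expectation. Proposition 4.6 and the scaling in Section 3.1 complete the proof. □

Theorem 4.3 uses the star number of the actual task list, which can be far below the worst case. For halfplanes, the points of a star that share a label under its center are in convex position. Now $k$ uniform points in a square are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2$ [24]. So $N$ uniform points contain $k$ in convex position with probability at most $(16e^3N/k^3)^k$. With high probability, then, $s=O(N^{1/3})$ and the redundancy is $O(\gamma(1+pN^{1/3})\log^5N)$. On $N$ points of a circle, which form a star, the same class needs at least $2\gamma\kappa N$.

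## 7 A SIMPLE MECHANISM FOR IMPERFECT CONCEPT CLASSES

We now allow the best concept to be wrong on some tasks. Let $H_0$ be the set of labelings by $\mathcal F$, and let $H_t$ be the set of vectors within Hamming distance $t$ of $H_0$. Define $K_\gamma(\mathcal F,N,t)$ as before, with $H=H_t$. Let $d$ be the VC dimension of $\mathcal F$ capped at $N$. In this setting it is optimal, up to a constant factor, to check every challenge.

**Lemma 7.1.** *The edges of the cube $\{-1,+1\}^N$ can be oriented so that every vertex at distance $\rho$ from $H_0$ has out-degree at most $12(d+\rho)+6$.*

*Proof.* We use the inequality $\sum_{j\le b}\binom kj\le4^b(5/4)^k$. If $H_t$ shatters $k$ tasks, then

$$2^k\le\sum_{j\le d}\binom kj\cdot\sum_{j\le t}\binom kj\le4^{d+t}(5/4)^{2k},$$

so $k\le6(d+t)$. For each $t$, orient the one-inclusion graph of $H_t$ by Lemma 3.1. Give each edge of the cube its orientation in the first $H_t$ that contains both of its endpoints. The edges at a vertex at distance $\rho$ take their orientations from $H_\rho$ or $H_{\rho+1}$. Its out-degree is thus at most $6(d+\rho)+6(d+\rho+1)$. □

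> **MECHANISM 4: Check Every Challenge (CEC)**
>
> For each primary worker $i$:
>
> 1. The other workers' reports determine an edge of the cube in direction $i$. Let $m_i$ be coordinate $i$ of the head of this edge.
> 2. If $\hat y_i=m_i$, pay $1/2$.
> 3. Otherwise hire one pair of checkers for task $i$, and pay $\sigma(\hat y_i,z')$, where $z'$ is the first checker's report.

**Theorem 7.2.** *Suppose that $1\le t\le N$, or that $t=0$ and $\mathcal F$ has star number at least $N$. Then*

$$\tfrac\gamma4\,(d+t+\kappa N)\;\le\;K_\gamma(\mathcal F,N,t)\;\le\;144\,\gamma\,(d+t+pN).$$

*The upper bound holds for every $\mathcal F$ and every $t\ge0$.*

*Proof.* Fix any reports of the other primary workers. The premium of worker $i$ in (CEC) is $\frac12-\frac14$ if $m_i=y_i$, and $\frac34-\frac12$ otherwise. So (CEC) is $1/4$-truthful.

The number of challenges is the out-degree of the report vector $\hat y$. Its expected distance from $H_0$ is at most $t+pN$. By Lemma 7.1 the redundancy is at most $24(d+t+pN)+12\le36(d+t+pN)$. Scaling by $4\gamma$ gives the upper bound.

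For $t=0$ the lower bound follows from Theorem 4.2. For $t\ge1$, the set $H_t$ is the whole cube on a shattered set of $d$ tasks, and also on any $t$ tasks. In addition, any $N$ tasks form a star of $H_t$. The proof of Theorem 4.2 gives the lower bounds $\frac34\gamma d$, $\frac34\gamma t$ and $2\gamma\kappa N$, and we average the three. □

Taking $p=t=0$ and using Theorem 4.2 gives $K_\gamma(\mathcal F,N)=\Theta(\gamma d)$ for perfect workers. Also, (CEC) does not use $t$. If the labeled tasks are i.i.d. and the best concept has risk $R^*$, then $y$ has expected distance at most $R^*N$ from $H_0$. The expected number of checkers is then $O(\gamma(d+(R^*+p)N))$.

## 8 EFFORT SENSITIVE WORKERS

Suppose now that an observation costs a worker $c>0$, that he may report without observing, and that payments lie in $[0,B]$. Consider a worker whose belief before observing gives each label of his task probability $1/2$. A mechanism *induces effort* if, for every such worker, observing and reporting truthfully is a best response when the others do the same.

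**Theorem 8.1.** *Let $B\ge16c$ and $\gamma=2c/\big((1-p_+-p_-)B\big)$. The bounds of Theorems 4.2, 4.3 and 7.2 hold, with this $\gamma$, for the least redundancy of a mechanism that induces effort.*

*Proof.* Note that $\gamma\le1/4$. Measure payments in units of $B$. With a constant premium $D\ge\gamma$, a worker's expected payment is $D$ times the probability that he is right, plus a term he cannot affect. That probability is $1/2$ without effort. With effort it is maximized by truthful reporting, where it equals $1-(p_++p_-)/2$. The gain is at least $\gamma(1-p_+-p_-)/2=c/B$, so our mechanisms induce effort.

Conversely, take the uniform prior on $y,y'$ with $y_i=+1$ and $y'_i=-1$. Comparing truthful effort with reporting $-1$ without effort gives

$$\tfrac12\big[(1-p_+)D_i(y)-p_-D_i(y')\big]\ge c/B.$$

This is the first inequality of (2). Comparing with reporting $+1$ gives the second. The lower bounds used no other incentive constraint. □

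With equal error rates, the product of the payment cap and the least redundancy is therefore $c\,(d+ps)$, up to logarithmic factors.

## 9 DISCUSSIONS AND CONCLUSION

We have determined, up to logarithmic factors, how much redundancy a concept class can save when workers see their tasks. The VC dimension accounts for the challenges that correct the classifier. The star number accounts for the tasks on which a challenge cannot safely be ignored, and the error rate is how often those tasks raise a false alarm.

Knowledge of the error rates plays a limited role. The base scores of (DAC) use only the bound $1/4$, and the proof of Proposition 4.6 allows the rates to vary across workers and tasks. If $p_+=p_-=p$ is unknown, (CEC) can use plain agreement in place of $\sigma$. Its premiums become $1/2-p$ for primary workers and $1-2p$ for checkers, so Theorem 7.2 still holds.

Several questions remain. We do not know whether the logarithms in Theorem 4.3 can be removed, and our bounds separate when one error rate is much smaller than the other. We have not addressed computation, and both the containers and the bias correction may require enumerating $H$. Finally, our guarantees concern the truthful equilibrium. Checkers are scored against each other, so equilibria in which they coordinate on a cheap signal remain possible [8].

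## REFERENCES

[1] Julian Asilis, Siddartha Devic, Shaddin Dughmi, Vatsal Sharan, and Shang-Hua Teng. 2024. Regularization and Optimal Multiclass Learning. In *COLT*.

[2] Pranjal Awasthi, Avrim Blum, Nika Haghtalab, and Yishay Mansour. 2017. Efficient PAC Learning from the Crowd. In *COLT*.

[3] József Balogh, Robert Morris, and Wojciech Samotij. 2015. Independent Sets in Hypergraphs. *Journal of the American Mathematical Society* 28.

[4] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. 1987. Occam's Razor. *Information Processing Letters* 24.

[5] Anirban Dasgupta and Arpita Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW*.

[6] Luca de Alfaro, Marco Faella, Vassilis Polychronopoulos, and Michael Shavlovsky. 2016. Incentives for Truthful Evaluations. arXiv:1608.07886.

[7] Dimitris Fotakis, Christos Tzamos, and Emmanouil Zampetakis. 2015. Who to Trust for Truthfully Maximizing Welfare? arXiv:1507.02301.

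[8] Xi Alice Gao, James R. Wright, and Kevin Leyton-Brown. 2019. Incentivizing Evaluation with Peer Prediction and Limited Access to Ground Truth. *Artificial Intelligence* 275.

[9] Steve Hanneke. 2016. Refined Error Bounds for Several Learning Algorithms. *Journal of Machine Learning Research* 17.

[10] Steve Hanneke and Liu Yang. 2015. Minimax Analysis of Active Learning. *Journal of Machine Learning Research* 16.

[11] David Haussler, Nick Littlestone, and Manfred K. Warmuth. 1994. Predicting {0,1}-Functions on Randomly Drawn Points. *Information and Computation* 115.

[12] Yuqing Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

[13] Yuqing Kong and Grant Schoenebeck. 2018. Water from Two Rocks: Maximizing the Mutual Information. In *ACM EC*.

[14] Yang Liu and Yiling Chen. 2017. Machine-Learning Aided Peer Prediction. In *ACM EC*.

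[15] Yang Liu, Juntao Wang, and Yiling Chen. 2018. Surrogate Scoring Rules. arXiv:1802.09158.

[16] Philip M. Long. 1999. The Complexity of Learning According to Two Models of a Drifting Environment. *Machine Learning* 37.

[17] Reshef Meir, Jonathan Wagner, and Omer Ben-Porat. 2026. Truthful Reporting of Competence with Minimal Verification. arXiv:2602.14076.

[18] Nolan Miller, Paul Resnick, and Richard Zeckhauser. 2005. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science* 51.

[19] Nagarajan Natarajan, Inderjit S. Dhillon, Pradeep Ravikumar, and Ambuj Tewari. 2013. Learning with Noisy Labels. In *NIPS*.

[20] Norbert Sauer. 1972. On the Density of Families of Sets. *Journal of Combinatorial Theory, Series A* 13.

[21] David Saxton and Andrew Thomason. 2015. Hypergraph Containers. *Inventiones Mathematicae* 201.

[22] Victor Shnayder, Arpit Agarwal, Rafael Frongillo, and David C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *ACM EC*.

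[23] Robert M. Townsend. 1979. Optimal Contracts and Competitive Markets with Costly State Verification. *Journal of Economic Theory* 21.

[24] Pavel Valtr. 1995. Probability that n Random Points Are in Convex Position. *Discrete & Computational Geometry* 13.

[25] Brendan van Rooyen and Robert C. Williamson. 2018. A Theory of Learning with Corrupted Labels. *Journal of Machine Learning Research* 18.

[26] Fang-Yi Yu and Yuang Zhang. 2026. Speakeasy: Auditing Cheap Signals in Peer Prediction. arXiv:2612.31719.

[27] Hedayat Zarkoob, Hu Fu, and Kevin Leyton-Brown. 2019. Report-Sensitive Spot-Checking in Peer-Grading Systems. arXiv:1906.05884.
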